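# A Short Proof of the Block Selection Bound for Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Block sparse attention often chooses key blocks by ranking inner products of mean-pooled tokens. Hu, Gao, He and Yuan (2026) bound the probability that this rule finds the correct Top-$K$ blocks in a Gaussian token model, using the Hanson–Wright inequality. We prove their theorem from one Gaussian integral, Markov's inequality and a union bound. The proof keeps their hypotheses, gives the value $3/16$ for their unspecified constant, and yields a stronger bound with a single exponential. Their argument treats the oracle set as fixed. When that set varies with the tokens, we show that the bound holds with its right side averaged and can fail otherwise.

## 1. Introduction

Block sparse attention lowers the cost of a transformer by letting each query block attend to only a few key blocks. Its accuracy depends on whether a cheap score can identify those blocks. The main theorem of Hu et al. (2026, Theorem 4.4) addresses this question for mean pooling and motivates their method, DFSAttn.

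Their proof expands the difference of two scores into a mean, a linear noise term and a quadratic noise term. A Gaussian tail bound controls the linear term. The quadratic term is encoded by a $3d\times3d$ matrix and controlled by the Hanson–Wright inequality, a substantial theorem in its own right.

We observe that the expansion is unnecessary. A score difference is already an inner product of two independent Gaussian vectors, and only its sign matters. A direct calculation shows that it has the wrong sign with probability at most
$$\exp\left(-\frac{\text{mean}^2}{2\cdot\text{variance}}\right),$$
the same bound that holds for a Gaussian variable. Our contributions are:

- A short proof of the selection bound that imports no concentration theorem (Appendix A.1).
- A sharper bound with explicit constants, obtained from the same calculation.
- A treatment of the random oracle set, which the original proof leaves open (Appendices A.2 and B). The short proof does not depend on this part.

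## 2. Related Work

### 2.1. Block selection

The closest work is Hu et al. (2026), whose proof is the only earlier one we know. We keep their model and their union bound over pairs of blocks. Xiao et al. (2025) study pairwise errors of pooled scores through a central limit approximation in a different model. Rossi (2026) analyzes the Top-$K$ cutoff with Gaussian noise placed directly on the scores. Both Rossi and Tian et al. (2026) point out that a pooled mean can misrepresent the attention mass of a block. Our example in Appendix B uses this known effect.

### 2.2. Gaussian quadratic forms

Our tools are classical. The exponential form of Markov's inequality is the method of Chernoff (1952), and Craig (1936) computed the moment generating function of a product of two normal variables. Ju et al. (2020, Lemma 29) use the centered case to bound inner products. Integrating one vector at a time, and bounding the resulting logarithm by a rational function, both appear in Hsu et al. (2012), who build on Laurent and Massart (2000).

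General tail bounds for quadratic forms are given by Bechar (2009), Rudelson and Vershynin (2013), and Ziemann (2025). Bechar's bound allows a linear term, so quoting it would shorten the original proof. The work would then lie in diagonalizing the form and proving the quoted inequality, which must cover both a Gaussian and an exponential tail regime. Our simplification is that the sign event requires neither diagonalization nor a second regime.

## 3. Preliminary

### 3.1. Token model

Fix a query block $\mathcal B_u$ and key blocks $\mathcal B_v$, $1\le v\le M$, each containing $B$ tokens in $\mathbb R^d$.

**Assumption 3.1 (Token model of Hu et al.).** For $i\in\mathcal B_u$ and $j\in\mathcal B_v$,
$$q_i=\bar q_u+\xi_u^{(q)}+\varepsilon_i^{(q)},\qquad k_j=\bar k_v+\xi_v^{(k)}+\varepsilon_j^{(k)}.$$
The centroids are deterministic, with $\|\bar q_u\|^2,\|\bar k_v\|^2\le C$. Each $\xi$ has law $\mathcal N(0,\tau^2I)$, each $\varepsilon$ has law $\mathcal N(0,\sigma^2I)$, and all of them are independent.

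Put $\delta^2=\tau^2+\sigma^2/B$. We take $C,\delta>0$ so that the exponents below are defined. We also take $1\le K<M$, since selection cannot fail when $K=M$.

### 3.2. Pooled and oracle selection

**Definition 3.2 (Selected and oracle sets).** Let $\hat q_u$ and $\hat k_v$ be the averages of the queries in $\mathcal B_u$ and the keys in $\mathcal B_v$. Define
$$\hat S_{uv}=\langle\hat q_u,\hat k_v\rangle,\qquad
\alpha_{uv}=\sum_{i\in\mathcal B_u}\sum_{j\in\mathcal B_v}\frac{e^{\langle q_i,k_j\rangle/\sqrt d}}{\sum_l e^{\langle q_i,k_l\rangle/\sqrt d}}.$$
The selected set $\hat{\mathcal T}_K$ indexes the $K$ largest $\hat S_{uv}$, and the oracle set $\mathcal T_K$ indexes the $K$ largest $\alpha_{uv}$. Ties are broken by any fixed rule. The attention recall is $\mathcal R_u=\sum_{v\in\hat{\mathcal T}_K}\alpha_{uv}\big/\sum_v\alpha_{uv}$.

**Definition 3.3 (Gap).** For a set $T$ of $K$ key blocks, let
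$$\Delta(T)=\min_{v\in T,\ v'\notin T}\langle\bar q_u,\bar k_v-\bar k_{v'}\rangle,$$
and write $\Delta\mu_{\min}=\Delta(\mathcal T_K)$.

## 4. Motivation

### 4.1. The statement to be proved

For real $x$, set
$$\phi_1(x)=\frac{x^2}{48C\delta^2},\qquad
\phi_2(x)=c\min\left(\frac{x^2}{\delta^4d},\frac{x}{\delta^2}\right),$$
$$F(x)=K(M-K)\left[e^{-\phi_1(x)}+e^{-\phi_2(x)}\right].$$
The double sum in Theorem 4.4 of Hu et al. has $K(M-K)$ equal terms. Their theorem therefore says that, for a universal constant $c>0$,
$$\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)\ge1-F(\Delta\mu_{\min}).\tag{1}$$

Their proof treats $\mathcal T_K$ as a fixed set, so that the right side of (1) is a number. By definition, however, $\mathcal T_K$ depends on the sampled tokens. We cover both readings.

### 4.2. Theoretical lower bound

**Theorem 4.1 (Correct block selection).** *Under Assumption 3.1, let $T$ be any fixed set of $K$ key blocks, and write $\Delta=\Delta(T)$. With $c=3/16$,*
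$$\mathbb P(\hat{\mathcal T}_K=T)\ge1-F(\Delta).$$
*More precisely, if $\Delta>0$, then*
$$\mathbb P(\hat{\mathcal T}_K\ne T)\le K(M-K)\exp\left(-\frac{\Delta^2}{12C\delta^2+4d\delta^4}\right)\le F(\Delta).\tag{2}$$

Taking $T$ to be the fixed oracle set gives (1), the theorem of Hu et al. The next statement lets the oracle set be random and includes their recall bound.

**Corollary 4.2 (Random oracle set and recall).** *Under Assumption 3.1, with $c=3/16$,*
$$\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)\ge1-\mathbb E\,F(\Delta\mu_{\min}),\qquad
\mathbb E\,\mathcal R_u\ge\frac KM\,\mathbb P(\mathcal T_K=\hat{\mathcal T}_K).$$

The first inequality is exactly (1) whenever $\Delta\mu_{\min}$ is nonrandom. Appendix B shows that the expectation cannot be dropped in general, for any value of $c$.

### 4.3. Determinants of selection error

The denominator in (2) separates two sources of error. The term $12C\delta^2$ comes from noise paired with a centroid, and $4d\delta^4$ comes from query noise paired with key noise. The branch $x/\delta^2$ of $\phi_2$ has no counterpart in this sharper estimate.

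## 5. Method

The proof has three steps, carried out in Appendix A.1.

1. **Keep the product.** The score difference $\langle\hat q_u,\hat k_v-\hat k_{v'}\rangle$ has independent Gaussian factors.
2. **Bound its sign.** Completing a square gives its moment generating function. After the factors are scaled to identity covariance, the Chernoff parameter $t=\text{mean}/\text{variance}$ is automatically below $1/2$. It is therefore always admissible, and no cases arise.
3. **Sum over pairs.** A wrong selection misorders one of $K(M-K)$ pairs.

*Table 1. Ingredients of the two proofs.*

| | Hu et al. (2026) | This paper |
|---|---|---|
| Score difference | Four terms and a $3d\times3d$ matrix | One inner product |
| Tail estimates per pair | Two | One |
| Tail inequalities quoted | Gaussian tail and Hanson–Wright | Markov |
| Auxiliary norms | Subgaussian, Frobenius, operator | None |
| Constant $c$ | Unspecified | $3/16$ |

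## 6. Conclusion

The block selection bound behind DFSAttn reduces to the sign of a Gaussian inner product. Estimating that sign directly removes the Hanson–Wright inequality from the proof and gives a stronger result with explicit constants.

## A. Proof of Theorem 4.1 and Corollary 4.2

### A.1. The selection bound

One lemma is enough.

**Lemma A.1 (Sign of a Gaussian inner product).** *Let $X\sim\mathcal N(a,I_d)$ and $Y\sim\mathcal N(b,I_d)$ be independent. Put $\mu=\langle a,b\rangle$ and $V=\|a\|^2+\|b\|^2+d$. If $\mu\ge0$, then*
$$\mathbb P(\langle X,Y\rangle\le0)\le e^{-\mu^2/(2V)}.$$

*Proof.* For $Z\sim\mathcal N(m,I_d)$, $w\in\mathbb R^d$ and $s<1$, completing the square in the Gaussian density gives
$$\mathbb E\,e^{\langle w,Z\rangle+s\|Z\|^2/2}=(1-s)^{-d/2}\exp\left(\frac{\|m+w\|^2}{2(1-s)}-\frac{\|m\|^2}{2}\right).\tag{3}$$
Set $t=\mu/V$. Since $2\mu\le\|a\|^2+\|b\|^2$, we have $0\le t<1/2$. Apply Markov's inequality, then (3) to $Y$ with $X$ fixed and $s=0$, and then (3) to $X$ with $s=t^2$:
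$$
\begin{aligned}
\mathbb P(\langle X,Y\rangle\le0)
&\le\mathbb E\,e^{-t\langle X,Y\rangle}
=\mathbb E\,e^{-t\langle b,X\rangle+t^2\|X\|^2/2}\\
&=(1-t^2)^{-d/2}\exp\left(\frac{t^2(\|a\|^2+\|b\|^2)-2t\mu}{2(1-t^2)}\right)\\
&\le\exp\left(\frac{t^2V-2t\mu}{2(1-t^2)}\right)
\le e^{-\mu^2/(2V)}.
\end{aligned}
$$
The last line uses $\frac1{1-t^2}=1+\frac{t^2}{1-t^2}\le e^{t^2/(1-t^2)}$, followed by $t^2V-2t\mu=-\mu^2/V\le0$. ∎

**Theorem 4.1 (restated).** *For a fixed $K$-set $T$ with gap $\Delta$, and $c=3/16$, we have $\mathbb P(\hat{\mathcal T}_K\ne T)\le F(\Delta)$. If $\Delta>0$, then (2) holds.*

*Proof.* If $\Delta\le0$, then $\phi_2(\Delta)\le0$, so $F(\Delta)\ge1$ and there is nothing to prove. Suppose $\Delta>0$.

Averaging within blocks gives independent vectors $\hat q_u\sim\mathcal N(\bar q_u,\delta^2I)$ and $\hat k_v\sim\mathcal N(\bar k_v,\delta^2I)$, $1\le v\le M$. For $v\in T$ and $v'\notin T$, Lemma A.1 therefore applies to
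$$X=\frac{\hat q_u}{\delta},\qquad Y=\frac{\hat k_v-\hat k_{v'}}{\sqrt2\,\delta}.$$
Here $\mu\ge\Delta/(\sqrt2\,\delta^2)$. Also $V\le3C/\delta^2+d$, because $\|\bar q_u\|^2\le C$ and $\|\bar k_v-\bar k_{v'}\|^2\le4C$. Hence
$$\mathbb P(\hat S_{uv}\le\hat S_{uv'})\le e^{-\psi},\qquad\psi=\frac{\Delta^2}{12C\delta^2+4d\delta^4}.$$
If none of these $K(M-K)$ events occurs, then $\hat{\mathcal T}_K=T$. A union bound gives the first inequality in (2).

Finally, the denominator of $\psi$ is the weighted average $\frac14(48C\delta^2)+\frac34\left(\frac{16}3d\delta^4\right)$, so it is at most the larger of the two quantities in parentheses. Thus
$$\psi\ge\min\left(\frac{\Delta^2}{48C\delta^2},\frac{3\Delta^2}{16d\delta^4}\right)\ge\min\big(\phi_1(\Delta),\phi_2(\Delta)\big),$$
which gives the second inequality in (2). ∎

### A.2. The random oracle set

*Proof of Corollary 4.2.* Consider a set with gap $x\le0$. Cauchy–Schwarz gives $|x|\le2C$, so $\phi_1(x)\le|x|/(24\delta^2)\le-\phi_2(x)$. Therefore
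$$F(x)\ge e^{-\phi_1(x)}+e^{\phi_1(x)}\ge2.$$
If no $K$-set has positive gap, the first claim follows at once.

Otherwise exactly one set $T^*$ has positive gap, since such a set must index the $K$ largest values of $\langle\bar q_u,\bar k_v\rangle$. Put $p=\mathbb P(\mathcal T_K\ne T^*)$ and $\eta=\mathbb P(\hat{\mathcal T}_K\ne T^*)$. Theorem 4.1 gives $\eta\le F(\Delta(T^*))$, so
$$\mathbb P(\mathcal T_K\ne\hat{\mathcal T}_K)\le p+\eta\le2p+(1-p)\eta\le\mathbb E\,F(\Delta\mu_{\min}).$$

For recall we follow Hu et al. The $K$ largest of $M$ nonnegative masses carry at least the fraction $K/M$ of the total. Thus $\mathcal R_u\ge\frac KM\mathbf 1\{\mathcal T_K=\hat{\mathcal T}_K\}$, and we take expectations. ∎

## B. Additional Result

**Proposition B.1 (The expectation is needed).** *For every $c>0$, there are instances of Assumption 3.1 in which the realized value of $\Delta\mu_{\min}$ violates (1) with probability arbitrarily close to one.*

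*Proof.* Take $d=K=C=1$, $M=2$, $\bar q_u=\bar k_1=1$, $\bar k_2=0$, $\tau=0$ and $\sigma^2=1/B$. Then $\delta=1/B$ and
$$F(1)=e^{-B^2/48}+e^{-cB^2}.$$
Call a token *typical* if its distance from its centroid is less than $1/2$. By the Gaussian tail bound, all $3B$ tokens are typical with probability at least $1-6Be^{-B/8}$. In that case every query is positive and every key in block 1 exceeds every key in block 2. Hence $\mathcal T_K=\{1\}$ and $\Delta\mu_{\min}=1$ with probability tending to one as $B\to\infty$.

Let $E$ be the event that one designated key in block 2 is at least $B^{1/4}$ and all other tokens are typical. Integrating the standard normal density over $[B^{3/4},B^{3/4}+1]$ and using independence gives, for large $B$,
$$\mathbb P(E)\ge\frac{1-6Be^{-B/8}}{\sqrt{2\pi}}\,e^{-(B^{3/4}+1)^2/2}\ge e^{-B^{3/2}}.$$
On $E$, each query gives the designated key an unnormalized weight of at least $e^{B^{1/4}/2}$, and gives block 1 a total of at most $Be^{9/4}$. For large $B$, this forces $\mathcal T_K=\{2\}$.

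The first inequality in (2) gives $\mathbb P(\hat{\mathcal T}_K\ne\{1\})\le e^{-B^2/16}$. Consequently, for all large $B$,
$$\mathbb P(\mathcal T_K\ne\hat{\mathcal T}_K)\ge e^{-B^{3/2}}-e^{-B^2/16}>F(1).$$
So (1) fails on the event $\{\Delta\mu_{\min}=1\}$. ∎
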